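# Multivariate Quantiles under Local Differential Privacy: Minimax Rates for Depth Regions and the Tukey Median

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately multivariate quantiles can be estimated under $\varepsilon$-local differential privacy (LDP). The targets are $k$ halfspace-depth regions and the Tukey median of a positive $s$-Hölder density on a ball in $\mathbb R^d$. Without privacy, both are estimable at rate $n^{-1/2}$. For $\varepsilon\le1$, $N=n\varepsilon^2$ and $d\ge3$, we prove that the private minimax Hausdorff risk of the regions has exact order
$$\min\Big\{(k\log N/N)^{\frac{s+1}{2s+d}},\ (\log N/N)^{\frac{s+1}{2s+d+1}}\Big\}.$$
In the plane it is $(k\log^3N/N)^{1/2}$ over a polynomial range of $k$. Noninteractive protocols attain only the second term of the minimum, even for one region, so interaction removes exactly one dimension. For $d\ge3$ the Tukey median has minimax risk of exact order $N^{-(s+1)/(2s+d)}$, although it is a finite-dimensional parameter that is Lipschitz in total variation on our model. The lower bounds allow repeated queries to each user. The upper bounds use one bit per user and give nested regions with finite-sample joint coverage.

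## 1 Introduction

Halfspace depth is the classical extension of quantiles to vector-valued data [24, 9]. The depth of a point is the least probability of a halfspace containing it. The points of depth at least $\tau$ form a convex region, which on the line is the interval between the $\tau$ and $1-\tau$ quantiles. A deepest point is a Tukey median. Since halfspaces form a VC class, these objects can be estimated at the root-$n$ rate in every fixed dimension under nondegeneracy conditions; see [5].

With a trusted curator, differentially private algorithms are known for deep points [3], depth regions [13], and directional quantiles and floating bodies [4]. In the local model [16, 10], the server sees only reports that the users have randomized themselves. We are not aware of earlier minimax rates for depth regions or the Tukey median in this model.

For scalar data, the local theory is well developed. Single quantiles are treated in [10, 19, 1]. Hu and Liu [15] obtain root-$n$ joint inference for a fixed set of quantiles by asking each user where their observation lies relative to the current noncrossing estimate. In their comparisons, a joint report has smaller trace risk than splitting users among levels. Liu and Hu [18] allow polynomially many levels at a polylogarithmic cost. Liu, Chang and Hu [17] show that the whole quantile function has minimax squared $L^2$ risk $\log^2N/N$, with no gain from interaction.

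For vector data, the available route is to estimate every halfspace probability, using the factorization mechanism of Edmonds, Nikolov and Ullman [11] and halfspace decompositions such as that of Muthukrishnan and Nikolov [22]. Our noninteractive upper bound follows this route. It leaves open whether one contour, or one point, is easier. Lower bounds based on the total-variation modulus [23] give only $N^{-1/2}$ here.

The adaptive idea of [15] suggests querying only halfspaces near the current contour. There are two difficulties. A contour involves a continuum of directions, which must share one report. Also, a matching lower bound must cover servers that concentrate their queries wherever they suspect an irregularity. Our contributions are the following.

- We show that convexity is the useful multivariate form of noncrossing. Querying the supporting halfspaces of a convex estimate reduces the effective dimension by one and yields joint confidence sets for the depth regions.
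- We prove matching lower bounds, including logarithmic factors. In contrast to the scalar case, splitting users among levels is rate-optimal until it becomes cheaper to estimate all levels at once.
- We find the exact rate of the Tukey median for $d\ge3$. For bounded densities it is $N^{-1/d}$, and noninteractive protocols are polynomially slower. A polynomial gain from interaction was previously found for the quadratic functional of a density [6].

Section 2 describes the model and the protocols, Section 3 gives the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Methodology

We begin with the class of protocols.

**Definition 1** (Locally private protocol). *A protocol is $\varepsilon$-LDP if, given data $x_1,\dots,x_n$, its transcript has a density $\prod_{i=1}^n\ell_i(\omega,x_i)$ with respect to a fixed $\sigma$-finite measure, where*
$$\ell_i(\omega,x)\le e^\varepsilon\ell_i(\omega,x')\quad\text{for all }i,\omega,x,x'.$$
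*It is noninteractive if, given public randomness, each user independently sends one report that depends only on their own observation.*

This includes sequential protocols such as that of [15]. It also includes protocols that revisit users under a total budget $\varepsilon$, as one sees by collecting the message densities by speaker. Throughout, $0<\varepsilon\le1$ and $N=n\varepsilon^2$.

**Problem setup.** Fix $d\ge2$. Let $\mathbb B$ be the closed unit ball, $\mathbb S$ the unit sphere, and $\mu$ the uniform probability on $\mathbb B$. The observations are i.i.d. with density $f$ relative to $\mu$. Define
$$G(v,t)=\mathbb P(v\cdot X>t),\qquad H(x)=\min_{u\in\mathbb S}G(u,u\cdot x),\qquad D(\tau)=\{x:H(x)\ge\tau\}.$$
If $Q_\tau(v)$ solves $G(v,t)=\tau$, then $D(\tau)=\bigcap_{v\ne0}\{x:v\cdot x\le Q_\tau(v)\}$. Fix $0<\tau_-<\tau_+<\tau_*<1/2$. The target levels are
$$\tau_j=\tau_-+(\tau_+-\tau_-)j/k,\qquad j=1,\dots,k,$$
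where $k$ may depend on $n$. Equal spacing is used only in the lower bounds.

Fix $s\ge0$ and $M\ge2$. For $s=0$, $\|\cdot\|_s$ is the supremum norm on $\mathbb B$. For $s>0$, it is the sum of the supremum norms of the derivatives of order less than $s$ and the $(s+1-\lceil s\rceil)$-Hölder constants of those of order $\lceil s\rceil-1$.

**Assumption 1.** *The density satisfies $f\ge1/M$, $\|f\|_s\le M$, and $\max_xH(x)\ge\tau_*$.*

The last condition keeps the regions from degenerating. By the centerpoint theorem, it is automatic if $\tau_*\le1/(d+1)$. For the median we add an identification condition.

**Assumption 2.** *For a fixed $\kappa>0$, there is $m_f\in\mathbb B$ with $H(x)\le H(m_f)-\kappa|x-m_f|$ for all $x\in\mathbb B$.*

Constants $c,C$, and those implicit in $\asymp$, depend only on the fixed model parameters. They never depend on $n$, $\varepsilon$ or $k$. By Lemma 1, there is a constant $\rho\in[1/2,1)$ with $|Q_\tau(v)|\le\rho|v|$ for $\tau\in[\tau_-,1/2]$.

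**One-bit oracle.** For a finite family $\mathcal A$ of sets, let $\gamma(\mathcal A)$ be the least $\gamma$ for which there are vectors satisfying
$$\mathbf 1\{x\in A\}=a_A\cdot b_x,\qquad |a_A|\le\gamma,\qquad |b_x|\le1.$$
This is the $\gamma_2$ norm of the incidence matrix. We use a standard randomizer [10, 11, 17]. For each user, the server draws a fresh standard Gaussian vector $Z$. The user returns $Y\in\{-1,1\}$ with conditional mean $\lambda|b_X|\operatorname{sign}(Z\cdot b_X)$, where $\lambda=\tanh(\varepsilon/2)$. The report is $\varepsilon$-LDP because $(1+\lambda)/(1-\lambda)=e^\varepsilon$.

The decoder $\sqrt{\pi/2}\,\lambda^{-1}Y\,a_A\cdot Z$ is unbiased for $\mathbb P(X\in A)$. Its absolute value is at most $C|a_A\cdot Z|/\varepsilon$, so it is sub-Gaussian. Averaging over
$$C\gamma(\mathcal A)^2\varepsilon^{-2}\eta^{-2}\log(2/\alpha)\tag{1}$$
users therefore estimates each individual probability within $\eta$, with failure probability at most $\alpha$.

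**Global and local rounds.** Represent directions by $V=\partial[-1,1]^d$. On each face, place a regular grid with mesh between $h/2$ and $h$. Each round below estimates $G$ within $h^{s+1}$ at finitely many nodes. If $h$ is at most a constant $h_*$, interpolation (Lemma 2) then gives a function $\widehat G$ with error at most $\eta(h)=C_0h^{s+1}$ on a window $W$.

A *global round* uses the nodes $(v,ih)$, where $v$ is a grid point, $i\in\mathbb Z$ and $|ih|\le2\sqrt d$. One group of users serves each face. Set
$$W=\{(v,t):v\in V,\ |t|\le\rho|v|\},\qquad U=\mathbb B.$$

A *local round* starts from a compact convex set $K\subset\mathbb B$ and a radius $r$. Let $\sigma_K(v)=\max_{x\in K}v\cdot x$. The nodes are $(v,\sigma_K(v)+ih)$ with $|i|\le C(1+r/h)$. One group of users serves each face and each $i$. Set
$$W=\{(v,t):v\in V,\ |t|\le\rho|v|,\ 0\le t-\sigma_K(v)\le r|v|\},\qquad U=\mathbb B\cap(K+r\mathbb B).$$

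In either case, the output at level $\tau$ is the convex set
$$K'=\big\{x\in U:\ v\cdot x\le t\text{ for all }(v,t)\in W\text{ with }\widehat G(v,t)\le\tau+\eta(h)\big\}.\tag{2}$$
Here and below, an empty estimate is replaced by $\{0\}$.

**Algorithm 1** Joint estimation of depth regions

*Require:* levels $\tau_1<\dots<\tau_k$, final mesh $h<h_*$, and the constant $C_1$ of Lemma 1.

1. Put $h_i=\min\{h_*,2^{2^i-1}h\}$ for $i\ge0$. Let $I$ be the first index with $h_I=h_*$.
2. Obtain $K_1,\dots,K_k$ from one global round at mesh $h_I$.
3. For $i=I-1,\dots,0$, update each $K_j$ by a local round at level $\tau_j$, mesh $h_i$ and radius $2C_1\eta(h_{i+1})$. Use fresh users for each $i$ and $j$.
4. Return $\widehat D_j=K_1\cap\dots\cap K_j$ for $j=1,\dots,k$.

## 3 Theoretical results

We first bound the cost of the queries. We then state the confidence guarantee and the minimax theorems.

**Proposition 1** (Factorization bounds).

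*(i) Let $\mathcal A=(A_y)$ be indexed by a box in $\mathbb Z^p$ with at most $J\ge2$ points per side. Suppose that, for every $x$, the set $\{y:x\in A_y\}$ is the intersection of the box with a convex set. Then $\gamma(\mathcal A)^2\le C_pJ^{p-1}$ if $p\ge2$, and $\gamma(\mathcal A)^2\le C\log^2J$ if $p=1$.*

*(ii) If $d\ge3$ and $\mathcal A$ consists of $J$ open halfspaces whose boundaries share a point, then $\gamma(\mathcal A)^2\le CJ^{1-1/(d-1)}$.*

In a global round, the set $\{(v,t):v\cdot x>t\}$ is convex on each face, so part (i) applies with $p=d$. In a local round, a user at $x$ belongs to the halfspaces indexed by
$$\{v:v\cdot x-\sigma_K(v)>ih\}.$$
Because $\sigma_K$ is convex, this is a convex subset of each face. Part (i) now applies with $p=d-1$, which is the source of the gain. Put
$$\Lambda(h)=h^{2-d}\quad(d\ge3),\qquad\Lambda(h)=\log^2(1/h)\quad(d=2).$$

**Theorem 1** (Finite-sample joint confidence sets). *Suppose Assumption 1 holds. Let $0<\delta\le c$, $0<\alpha\le1/2$ and $h=\delta^{1/(s+1)}$. If*
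$$N\ge C\min\{k\Lambda(h),h^{1-d}\}\,\delta^{-2}\log\frac1{\delta\alpha},$$
*then a sequential $\varepsilon$-LDP protocol, with one bit per user and $O(\log\log(1/\delta))$ rounds, returns convex sets that with probability at least $1-\alpha$ are nested and satisfy*
$$\widehat D_j\subset D(\tau_j)\subset\widehat D_j+\delta\mathbb B,\qquad j=1,\dots,k.$$
*If the minimum is replaced by $h^{1-d}$, a noninteractive protocol suffices.*

Let $d_{\mathrm H}$ be the Hausdorff distance, and define
$$R_k=\inf\ \sup_f\ \mathbb E_f\max_{j\le k}d_{\mathrm H}\{\widehat D_j,D(\tau_j)\}.$$
The infimum is over all $\varepsilon$-LDP protocols and estimators, and the supremum is over Assumption 1. Write $R_k^{\rm ni}$ when only noninteractive protocols are allowed.

**Theorem 2** (Minimax rates for depth regions). *The following hold for all sufficiently large $N$.*

*(i) If $d\ge3$, then for every $k\ge1$,*
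$$R_k\asymp\min\bigg\{\Big(\frac{k\log N}{N}\Big)^{\frac{s+1}{2s+d}},\ \Big(\frac{\log N}{N}\Big)^{\frac{s+1}{2s+d+1}}\bigg\}.$$

*(ii) If $d=2$ and $k\le N^\nu$ for a fixed $\nu<1/(2s+3)$, then $R_k\asymp(k\log^3N/N)^{1/2}$, with constants also depending on $\nu$.*

*(iii) If $d\ge2$, then for every $k\ge1$,*
$$R_k^{\rm ni}\asymp\Big(\frac{\log N}{N}\Big)^{\frac{s+1}{2s+d+1}}.$$

For example, one planar contour of a bounded density has risk $(\log^3N/N)^{1/2}$ with interaction and $(\log N/N)^{1/3}$ without it. Algorithm 1 assigns separate users to each level, and the theorem shows that no joint report avoids the resulting factor $k$. For $d\ge3$, this remains true until $k\asymp(N/\log N)^{1/(2s+d+1)}$, after which one global round is optimal.

For the median, let $R_{\rm med}=\inf\sup_f\mathbb E_f|\widehat m-m_f|$, with the supremum over Assumptions 1 and 2. Define $R_{\rm med}^{\rm ni}$ in the same way.

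**Theorem 3** (Minimax rate for the Tukey median). *Let $d\ge3$ and $0<\kappa\le\kappa_d$, where $\kappa_d>0$ depends only on $d$. For all sufficiently large $N$,*
$$R_{\rm med}\asymp N^{-\frac{s+1}{2s+d}},$$
*and a sequential protocol with one bit per user attains this rate. Moreover,*
$$cN^{-\frac{s+1}{2s+d+1}}\le R_{\rm med}^{\rm ni}\le C\Big(\frac{\log N}{N}\Big)^{\frac{s+1}{2s+d+1}}.$$

The depth functions of two laws differ by at most their total-variation distance. Assumption 2 therefore gives $|m_f-m_{f'}|\le2\kappa^{-1}\mathrm{TV}(f,f')$. For linear functionals on convex models, the total-variation modulus determines the private rate under the conditions of [23]. Theorem 3 shows that this principle fails by a power of $N$ for the Tukey median, at every finite smoothness.

## 4 Concluding remarks

Local privacy makes multivariate quantiles subject to a curse of dimensionality. The obstruction is a thin perturbation of the density along a hyperplane. It moves a contour or the median, yet affects only halfspaces that nearly coincide with it. Interaction lets the server learn the relevant offset, but the server must still search over directions. This accounts for the gain of exactly one dimension.

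The results concern fixed $d$, known model parameters and $\varepsilon\le1$, and we make no claim about computational efficiency. We have not determined the logarithmic factor for the noninteractive median, the exact rate for the planar median, or the exact planar rate for the regions beyond the range of $k$ in Theorem 2(ii).

## A Proofs

We write $\langle g,\varphi\rangle=\int g\varphi\,d\mu$, and $du$ denotes the uniform probability on $\mathbb S$. For unit vectors, $\theta(u,v)$ is the sine of the angle between them. It equals the distance from $v$ to $\mathbb Ru$, so it is 1-Lipschitz in $v$.

### A.1 Auxiliary lemmas

Part (iii) of the first lemma is a familiar stability property; compare [5].

**Lemma 1.** *Suppose Assumption 1 holds, and fix $b<1$.*

*(i) For $u\in\mathbb S$, the function $G(u,\cdot)$ is $C$-Lipschitz and decreases at rate at least $c_b$ on $[-b,b]$. Consequently $H$ is $C$-Lipschitz, and the constant $\rho$ of Section 2 exists.*

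*(ii) $G$ is locally $(s+1)$-Hölder, with constant $C_b$, on $\{1/2\le|v|\le2\sqrt d,\ |t|\le b|v|\}$.*

*(iii) For $\tau\in[\tau_-,\tau_+]$ and $0\le\eta\le c$, we have $D(\tau)\subset D(\tau+\eta)+C_1\eta\mathbb B$.*

*Proof.* The density of $u\cdot X$ is within constant factors of $(1-t^2)^{(d-1)/2}$. This proves (i).

Inside $\mathbb B$, the halfspaces with parameters $(v,t)$ and $(v',t')$ differ only in a slab of width $C(|v-v'|+|t-t'|)$. This proves (ii) for $s=0$. For $s>0$, the derivatives $\partial_tG$ and $\nabla_vG$ are constant multiples of the integrals of $f(x)/|v|$ and $xf(x)/|v|$ over the section $\mathbb B\cap\{v\cdot x=t\}$. Locally in $(v,t)$, the section is the image of a fixed $(d-1)$-ball under an affine map depending smoothly on $(v,t)$. The derivatives are therefore $s$-Hölder.

For (iii), let $z$ be a deepest point. By (i), $Q_\tau(u)-u\cdot z\ge c$ and $Q_\tau(u)-Q_{\tau+\eta}(u)\le C\eta$ for all $u\in\mathbb S$. Thus $x\in D(\tau)$ implies $x+(C\eta/c)(z-x)\in D(\tau+\eta)$ when $\eta$ is small. □

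**Lemma 2.** *In either kind of round, if $h\le h_*$ and all node errors are at most $h^{s+1}$, one can compute $\widehat G$ with $\sup_W|\widehat G-G|\le C_0h^{s+1}$.*

*Proof.* Fix $(v_0,t_0)\in W$. On a face containing $v_0$, choose a block of $(\lceil s\rceil+1)^{d-1}$ grid points within $Ch$ of $v_0$. For each $v$ in the block, choose $\lceil s\rceil+1$ consecutive nodes with offsets within $Ch$ of $t_0$. In a local round these nodes were queried, because $\sigma_K$ is 1-Lipschitz.

Apply Lagrange interpolation in $t$, evaluated at $t_0$, and then tensor interpolation in $v$, evaluated at $v_0$. Both steps use equally spaced points, so the weights have bounded absolute sum. The rule reproduces polynomials of degree at most $\lceil s\rceil$. By Lemma 1(ii) with $b=(1+\rho)/2$, the function $G$ differs from its Taylor polynomial at $(v_0,t_0)$ by $O(h^{s+1})$ at these nodes. □

The next lemma is a form of the usual information contraction under LDP [10, 2]. Let $P_f$ be the law of the transcript. For bounded $g$ with $\int g\,d\mu=0$, define
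$$\mathcal I_f(g)=\sum_{i=1}^n\mathbb E_f\langle g,\varphi_i\rangle^2,\qquad\varphi_i(x)=\frac{\ell_i(\omega,x)}{\langle\ell_i(\omega,\cdot),f\rangle}-1.$$
Privacy gives $|\varphi_i|\le e^\varepsilon-1\le2\varepsilon$.

**Lemma 3.** *If $f$ and $f+g$ are densities, then $\mathrm{KL}(P_f\|P_{f+g})\le3\mathcal I_f(g)$. For a noninteractive protocol, $\mathcal I_f(g)\le3\mathcal I_1(g)$.*

*Proof.* The transcript has density $\prod_i\langle\ell_i,f\rangle$. The likelihood ratio is thus $\prod_i(1+a_i)$, where $a_i=\langle g,\varphi_i\rangle$. Each $1+a_i$ is the likelihood ratio obtained by changing only the law of user $i$. Hence $\mathbb E_fa_i=0$ and $1+a_i\ge e^{-\varepsilon}$. The first claim follows from $-\log(1+a)\le-a+a^2/(1+a)$.

For a noninteractive protocol, condition on the public randomness. The $i$th term of $\mathcal I_f(g)$ is then the integral of $\langle\ell_i,g\rangle^2/\langle\ell_i,f\rangle$ over the $i$th report, and $\langle\ell_i,f\rangle\ge e^{-\varepsilon}\langle\ell_i,1\rangle$. □

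Our perturbations are localized ridge functions, similar to ridgelets [7]. Fix $\Phi\in C_c^\infty(-1,1)$ with
$$\Phi(0)=-1,\qquad-1\le\Phi\le\tfrac14,\qquad\int y^j\Phi(y)\,dy=0\quad(0\le j\le d).$$
To construct it, take a narrow negative bump at zero and cancel its small moments with fixed functions supported in $(1/2,1)$. Fix also a smooth $\chi\ge0$ supported in $((1-\rho)/4,(1-\rho)/2)$ with $\int_{\mathbb R^{d-1}}\chi(|y|)\,dy=\operatorname{vol}(\mathbb B)$. For $u\in\mathbb S$, $|t|\le\rho$ and $0<w\le(1-\rho)/2$, define the *plate*
$$p_{w,u,t}(x)=-\frac1w\,\Phi'\Big(\frac{u\cdot x-t}{w}\Big)\,\chi\big(|x-(u\cdot x)u|\big).$$
It is supported in $\mathbb B$, has mean zero, and satisfies $\|p_{w,u,t}\|_s\le Cw^{-s-1}$.

**Lemma 4.** *For $v\in\mathbb S$ and $t'\in\mathbb R$, let $\Delta=\int_{\{v\cdot x>t'\}}p_{w,u,t}\,d\mu$. Then*
$$|\Delta|\le\min\{1,Cw/\theta(u,v)\}.$$
*Moreover, $\Delta=-1$ if $(v,t')=(u,t)$, and $\Delta\ge-1/4$ if $u\cdot v<0$.*

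*Proof.* Integrate first along lines parallel to $u$. This expresses $\Delta$ as an average of values of $\operatorname{sign}(u\cdot v)\Phi$, all equal to $\Phi(0)$ when $(v,t')=(u,t)$. It proves every claim except the bound involving $\theta$.

For that bound, integrate first over $u^\perp$. The function
$$r\mapsto\int_{u^\perp}\chi(|y|)\mathbf 1\{r\,u\cdot v+v\cdot y>t'\}\,dy$$
is $C/\theta(u,v)$-Lipschitz. It is then integrated against a mean-zero function that has bounded $L^1$ norm and support in $[t-w,t+w]$. □

**Lemma 5** (Almost orthogonality). *Let $\mathcal W=\{h,2h,\dots,2^{L-1}h\}$ have largest element $\bar w\le(1-\rho)/2$. Let $T\subset[-\rho,\rho]$ be $\bar w$-separated, and put $g_{u,t}=L^{-1}\sum_{w\in\mathcal W}p_{w,u,t}$. If $L=1$ or $d=2$, then for every $\varphi\in L^2(\mu)$,*
$$\sum_{t\in T}\int\langle g_{u,t},\varphi\rangle^2du\le CL^{-2}h^{d-2}\langle\varphi,\varphi\rangle.$$
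*Consequently, for every protocol and every density $f$,*
$$\sum_{t\in T}\int\mathcal I_f(g_{u,t})\,du\le CNL^{-2}h^{d-2}.\tag{3}$$

*Proof.* Consider more generally
$$q_{w,u,t}(x)=w^{-1}\Theta\big((u\cdot x-t)/w\big)\,a(u,x),$$
where $\Theta\in\{\Phi,\Phi',\Phi''\}$ and $a$ is a fixed smooth function vanishing when $|x-(u\cdot x)u|\ge(1-\rho)/2$. We claim that
$$\sum_{w\in\mathcal W}\sum_{t\in T}w^{2-d}\int\langle q_{w,u,t},\varphi\rangle^2du\le C\langle\varphi,\varphi\rangle.\tag{4}$$

The vanishing moments give $\Theta=\Psi^{(d+1)}$ with $\Psi\in C_c^\infty(-1,1)$. Let $q=q_{w,u,t}$ and $q'=q_{w',v,t'}$ with $w\le w'$, and put $\theta=\theta(u,v)$. Integrating by parts $d+1$ times along a unit vector $e$, over a slab of volume $O(w)$, gives
$$|\langle q,q'\rangle|\le C\Big(\frac w{|e\cdot u|}\Big)^{d+1}\sup\big|\partial_e^{d+1}\{a(u,\cdot)q'\}\big|.$$
For $e=u$, the supremum is $O((w')^{-d-2})$. For $e$ along $u-(u\cdot v)v$, it is $O(1/w')$, and $e\cdot u=\theta$. Dropping the ordering and writing $w_-$ and $w_+$ for the smaller and larger width, we obtain
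$$\sqrt{ww'}\,|\langle q,q'\rangle|\le C\Big(\frac{w_-}{w_++\theta}\Big)^{d+1}.$$

On the support of $q$, the value $v\cdot x$ stays in an interval of length $2w+2\theta$. Thus at most $C(1+\theta/w_+)$ offsets $t'$ give a nonzero inner product. Give the indices $(w',v,t')$ the measure $(w')^{1-d}dv$ times counting measure. In any row of the Gram kernel of the functions $\sqrt w\,q_{w,u,t}$, the absolute integral over width $w'$ is at most
$$C(w')^{1-d}\Big(\frac{w_-}{w_+}\Big)^{d+1}\int\Big(1+\frac\theta{w_+}\Big)^{-d}dv\le C\Big(\frac{w_-}{w_+}\Big)^2.$$
This is summable over dyadic $w'$, so Schur's test proves (4). The case $L=1$ follows.

Now let $d=2$. Write $u=(\cos\vartheta,\sin\vartheta)$ and $y=\partial_\vartheta(u\cdot x)$, so that $|y|=|x-(u\cdot x)u|$. Denote $\langle q_{w,u,t},\varphi\rangle$ by $[\Theta,a]_w$, viewed as an element of $L^2(\mathbb S\times T)$. Then
$$w\,\partial_\vartheta[\Theta,a]_w=[\Theta',ya]_w+w[\Theta,\partial_\vartheta a]_w.$$
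The function $a_0=-\chi(|y|)/y$ is smooth because $\chi$ vanishes near zero. For $F_w=\langle p_{w,u,t},\varphi\rangle=[\Phi',ya_0]_w$, we get
$$F_w=w\,\partial_\vartheta[\Phi,a_0]_w-w[\Phi,\partial_\vartheta a_0]_w,\qquad w\,\partial_\vartheta F_w=[\Phi'',y^2a_0]_w+w[\Phi',\partial_\vartheta(ya_0)]_w.$$
Let $E_w$ be the sum of the norms of $F_w$ and of these four brackets. By (4), $\sum_wE_w^2\le C\langle\varphi,\varphi\rangle$. For $w\le w'$, integration by parts in $\vartheta$ bounds the absolute inner product of $F_w$ and $F_{w'}$ by $C(w/w')E_wE_{w'}$. Hence $\|\sum_wF_w\|^2\le C\sum_wE_w^2$, as required.

Finally, (3) follows by taking $\varphi=\varphi_i$. □

### A.2 Proof of Proposition 1

We use the triangle inequality for the $\gamma_2$ norm, which follows by balancing and concatenating factorizations.

*Proof of (i).* We use dyadic blocks, as in hierarchical range queries [8]. Embed the box in $\{1,\dots,2^q\}^p$ with $2^q<2J$, and intersect each convex set with the convex hull of the original box. For each $x$, partition $\{y:x\in A_y\}$ into maximal dyadic cubes of grid points.

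If a selected cube has side $2^l$ with $l<q$, its parent has points both inside and outside the convex set. The parent therefore lies within $C2^l$ of the boundary of that set. This neighborhood has volume at most $C2^l2^{q(p-1)}$, since the inner and outer parallel bodies involved have surface area $O(2^{q(p-1)})$. Thus at most $n_l=C2^{(q-l)(p-1)}$ cubes of side $2^l$ are selected.

The contribution of these cubes to $\mathbf 1\{x\in A_y\}$ is the inner product of two vectors: the one-hot vector of the cube containing $y$, and the indicator vector of the cubes selected for $x$. Its $\gamma_2$ norm is at most $\sqrt{n_l}$. Hence $\gamma(\mathcal A)\le\sum_{l=0}^q\sqrt{n_l}$, which gives both bounds. □

*Proof of (ii).* We adapt the decomposition and halving argument of [22]. Haussler's packing lemma ([14]; [21, Lemma 5.14]) states the following for $p>1$. If a set system on $J$ points has $O(j^p)$ traces on any $j$ points, then any subfamily with pairwise symmetric differences larger than $r\in[1,J]$ has $O((J/r)^p)$ members.

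Apply it to the sets $E_x=\{A\in\mathcal A:x\in A\}$. We may take $p=d-1$, because $j$ concurrent hyperplanes determine $O(j^{d-1})$ faces. Let $q$ be the largest integer with $2^{qp}\le J$. For $0\le l\le q$, choose a maximal subfamily $\mathcal E_l$ with pairwise symmetric differences larger than $2^{-l}J$. Then $|\mathcal E_l|\le C2^{lp}$.

Link each $E_x$ to a nearest member of $\mathcal E_q$, and each member of $\mathcal E_l$ to a nearest parent in $\mathcal E_{l-1}$. The parent at level zero is the empty set. Along the resulting chain,
$$\mathbf 1_{E_x}=\sum_{l=0}^q(\mathbf 1_{E^l}-\mathbf 1_{E^{l-1}})+(\mathbf 1_{E_x}-\mathbf 1_{E^q}).$$
The last term has at most $2^{-q}J$ nonzero entries, so its $\gamma_2$ norm is at most $C2^{q(p-1)/2}$.

Factor the $l$th term with $b_x$ the one-hot vector of $E^l$ and
$$a_A^{(l)}=\big(\mathbf 1_E(A)-\mathbf 1_{\mathrm{parent}(E)}(A)\big)_{E\in\mathcal E_l}.$$
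The average of $|a_A^{(l)}|^2$ over $A$ is at most $C2^{l(p-1)}$. By Markov's inequality and a union bound, at least half of the sets $A$ satisfy $|a_A^{(l)}|^2\le C(q-l+1)^22^{l(p-1)}$ for every $l$. That half has $\gamma\le C2^{q(p-1)/2}\le CJ^{(1-1/p)/2}$. Repeat on the remaining sets and sum the geometric series. □

### A.3 Proof of Theorem 1

Every user answers one oracle query, which gives privacy.

**One round.** Consider a round in which $\sup_W|\widehat G-G|\le\eta=\eta(h)$. If it is local, assume also that $K\subset D(\tau)\subset K+r\mathbb B$. We claim that the output (2) satisfies
$$D(\tau+2\eta)\subset K'\subset D(\tau).\tag{5}$$
Every constraint retained in (2) has $G(v,t)\le\tau+2\eta$, and hence $t\ge Q_{\tau+2\eta}(v)$. Since $D(\tau)\subset U$, the first inclusion follows.

For the second, fix $v\in V$. If $(v,Q_\tau(v))\in W$, this constraint is retained. Otherwise the round is local. As $K\subset D(\tau)$ gives $Q_\tau(v)\ge\sigma_K(v)$, we must then have $Q_\tau(v)>\sigma_K(v)+r|v|$. So $v\cdot x\le Q_\tau(v)$ already holds on $U$. This proves (5).

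By Lemma 1(iii), $D(\tau)\subset K'+2C_1\eta\mathbb B$, which is the hypothesis needed for the next round. The final intersections in Algorithm 1 preserve (5) and make the sets nested.

**Number of users.** Rescale $h$ by a constant so that $2C_1\eta(h)\le\delta$. Each level uses $O(h^{-d})$ nodes per round. By (1), Proposition 1(i) and a union bound, a single global round at mesh $h$ needs
$$C\varepsilon^{-2}h^{1-d}h^{-2s-2}\log\frac1{h\alpha}$$
users and serves all levels. This proves the noninteractive claim.

It remains to analyze Algorithm 1 when $k\Lambda(h)\le h^{1-d}$, in which case $k\le1/h$. We have $I=O(\log\log(1/h))$, so the total number of nodes is polynomial in $1/h$. The initial round costs $C\varepsilon^{-2}\log(1/(h\alpha))$.

In round $i$, the radius is at most $Ch_{i+1}\le2Ch_i^2/h$. There are therefore $O(h_i/h)$ groups per level. By Proposition 1(i), the round costs at most
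$$C\frac{kh_i}{h}\,\frac{\Lambda(h_i)}{\varepsilon^2h_i^{2s+2}}\log\frac1{h\alpha}\ \le\ C\frac h{h_i}\,\frac{k\Lambda(h)}{\varepsilon^2h^{2s+2}}\log\frac1{h\alpha}.$$
Since $\sum_{i<I}h/h_i\le2$, the theorem follows. □

### A.4 Proof of Theorem 2

The upper bounds follow from Theorem 1 with $\alpha=\delta$, since the loss is at most $2$.

For the lower bounds, we hide $S$ perturbations and show that an accurate estimator reveals which one has been removed. The resulting factor $\log S$ is analogous to the one in sequential sparse recovery [20].

**Construction.** Let $h$ be small and put $\delta=c_0h^{s+1}$. Let $f_0$ be a radial density with $\|f_0-1\|_s\le1/4$, and write $G_0(t)$ for its tail probability in any unit direction. Its depth regions at the target levels are balls with radii in $[c,\rho]$.

Let $T$ be a set of these radii. Take $\mathcal W$ and $g_{u,t}$ as in Lemma 5, with $\bar w\le h^{1/2}$. Put $S=\lfloor h^{-1/10}\rfloor$, draw $(u_1,t_1),\dots,(u_S,t_S)$ independently and uniformly from $\mathbb S\times T$, and write $g_i=g_{u_i,t_i}$.

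Call a collection *good* if $\theta(u_i,u_l)\ge h^{1/4}$ for $i\ne l$ and no point lies in $4d$ of the supports. The first condition fails with probability $O(S^2h^{1/4})=o(1)$. For the second, take an $h^{1/2}$-net of $\mathbb B$ with $O(h^{-d/2})$ points. Since $t_i\ge c$, each net point $x$ satisfies
$$\mathbb P(|u_i\cdot x-t_i|\le2h^{1/2})\le Ch^{1/4}.$$
The second condition thus fails with probability at most $Ch^{-d/2}(Sh^{1/4})^{4d}=o(1)$.

For a good collection, define
$$f^*=f_0+\delta\sum_lg_l,\qquad f^{(i)}=f^*-\delta g_i.$$
At any pair of points, at most $8d$ summands contribute. So, for a small constant $c_0$, all these functions are within $1/2$ of $1$ in $\|\cdot\|_s$. By Lemma 4, their depth at the origin is at least $1/2-S\delta\ge\tau_*$. They therefore satisfy Assumption 1.

**Separation.** Fix $i\ne i'$, and let $\tau=G_0(t_i)$, which is a target level. The density $f^{(i')}$ contains the term $\delta g_i$. By Lemma 4, it has
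$$G(u_i,t_i)\le\tau-\delta+CS\delta h^{1/4}\le\tau-\delta/2.$$
By Lemma 1(i), its region $D(\tau)$ lies in $\{x:u_i\cdot x\le t_i-2c_1\delta\}$ for a constant $c_1>0$.

We show that under $f^{(i)}$, the region contains $x=(t_i-c_1\delta)u_i$. For $v\in\mathbb S$,
$$t_i-v\cdot x=c_1\delta+\tfrac12(t_i-c_1\delta)|v-u_i|^2,$$
and hence $G_0(v\cdot x)\ge\tau+c(\delta+|v-u_i|^2)$. There are two cases.

- If $|v-u_i|\le h^{1/4}/2$, then $\theta(u_l,v)\ge h^{1/4}/2$ for all $l\ne i$. By Lemma 4, the perturbations change this probability by $O(S\delta h^{1/4})=o(\delta)$.
- Otherwise, they change it by at most $S\delta=o(h^{1/2})$, while $|v-u_i|^2\ge h^{1/2}/4$.

In both cases $G(v,v\cdot x)\ge\tau$. The two regions are therefore at Hausdorff distance at least $c_1\delta$.

**Information.** Suppose an estimator has loss less than $c_1\delta/2$ with probability at least $1/2$ under every admissible density. For a good collection, let $A_i$ be the event that its loss relative to $f^{(i)}$ is less than $c_1\delta/2$. These events are disjoint. Data processing and Jensen's inequality give
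$$\frac1S\sum_i\mathrm{KL}(P_{f^{(i)}}\|P_{f^*})\ge\frac1{2S}\sum_i\log\frac1{P_{f^*}(A_i)}-\log2\ge\tfrac12\log S-\log2.$$
Average over good collections, and use symmetry and Lemma 3. If $\mathcal G$ is the event that the pairs with indices $2,\dots,S$ are good, then
$$c\log(1/h)\le\delta^2\,\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathcal I_{f^{(1)}}(g_1)\big].\tag{6}$$
The pair $(u_1,t_1)$ is independent of $\mathcal G$ and $f^{(1)}$. By (3),
$$N\ge c\,|T|\,L^2h^{-(2s+d)}\log(1/h).\tag{7}$$
Whenever (7) fails, the maximal risk is therefore at least $c_1\delta/4$.

**Part (i).** Take $f_0=1$ and $L=1$. Consecutive radii differ by order $1/k$, so there is an $h$-separated set $T$ with $|T|\ge c\min\{k,1/h\}$. Then (7) fails when $h$ is a sufficiently small multiple of
$$\min\big\{(k\log N/N)^{1/(2s+d)},\ (\log N/N)^{1/(2s+d+1)}\big\}.$$

**Part (ii).** Take $f_0=1$, let $T$ contain all $k$ radii, and let $h$ be a small multiple of $(k\log^3N/N)^{1/(2s+2)}$. Since $\nu<1/(2s+3)$, there is $\nu'\in(0,1)$ such that $kh\le h^{\nu'}$ for large $N$. Use all dyadic widths from $h$ up to $h^{1-\nu'/2}$. Then $\bar w\le h^{1/2}$, $\bar w=o(1/k)$ and $L\asymp\log N$. Again (7) fails.

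**Part (iii).** Consider the radial densities $1+a\{|x|^2-d/(d+2)\}$ with $0\le a\le c$. For $t\in(0,1)$, the probability of $\{u\cdot X>t\}$ is strictly increasing in $a$, because its conditional probability given $|X|$ is nondecreasing and nonconstant in $|X|$. The radius of $D(\tau_k)=D(\tau_+)$ therefore ranges over a fixed interval of positive length.

Fix a noninteractive protocol. Apply (3) with $f=1$ and $L=1$ to an $h$-separated set of at least $c/h$ points in this interval. One of these points $t$ satisfies
$$\int\mathcal I_1(g_{u,t})\,du\le CNh^{d-1}.$$
Choose $f_0$ with this radius, and take $T=\{t\}$. The second part of Lemma 3 and (6) now give $N\ge ch^{-(2s+d+1)}\log(1/h)$. This fails when $h$ is a small multiple of $(\log N/N)^{1/(2s+d+1)}$. □

### A.5 Proof of Theorem 3

**Estimating one depth.** We first show that, for $|z|\le\rho$ and $\eta\le c$, one can estimate $H(z)$ within $\eta$, with failure probability at most $\alpha$, using
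$$C\varepsilon^{-2}\eta^{-(2s+d)/(s+1)}\log(2/\alpha)\tag{8}$$
users. We avoid a union bound over directions by median elimination [12].

Take $h=c\eta^{1/(s+1)}$. On each of the $O(h^{1-d})$ grid cells of $V$, approximate $v\mapsto G(v,v\cdot z)$ by tensor interpolation from $O(1)$ nearby grid points, as in Lemma 2. Call the minimum of the interpolant over the cell its *value*. The least value is within $\eta/2$ of $H(z)$. Each value is a $C$-Lipschitz function of $O(1)$ probabilities of halfspaces whose boundaries pass through $z$.

In round $l=1,2,\dots$, suppose $J_l\ge2$ cells remain. Use fresh users to estimate each value within $\eta_l=\eta/(10l^2)$, with individual failure probability at most $\alpha_l=\alpha/(10l^2)$. Keep the $\lceil J_l/2\rceil$ cells with the smallest estimates.

By Markov's inequality, with probability at least $1-3\alpha_l$ the best remaining cell is estimated accurately and fewer than $J_l/2$ estimates are inaccurate. On this event, either the best cell is kept, or an accurately estimated cell with no larger estimate is kept. The least remaining value thus rises by at most $2\eta_l$.

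When one cell remains, estimate its value within $\eta/10$ with failure probability $\alpha/10$. The errors sum to less than $\eta$, and the failure probabilities sum to less than $\alpha$. By (1) and Proposition 1(ii), the number of users is at most
$$C\varepsilon^{-2}\eta^{-2}\sum_{l\ge1}(2^{-l}h^{1-d})^{\frac{d-2}{d-1}}\,l^4\log(2l/\alpha)\le C\varepsilon^{-2}\eta^{-2}h^{2-d}\log(2/\alpha).$$
This is (8).

**Upper bounds.** We have $m_f\in D(\tau_-)\subset\rho\mathbb B$. Put $z_0=0$ and $r_i=2^{-i}$. At stage $i=0,\dots,I-1$, take a $cr_i$-net of $(z_i+r_i\mathbb B)\cap\rho\mathbb B$ with $O(1)$ points. Estimate their depths within $cr_i$, with total failure probability $4^{i-I}$. Let $z_{i+1}$ have the largest estimate.

Suppose $|z_i-m_f|\le r_i$ and the stage succeeds. Then $H(z_{i+1})\ge H(m_f)-Ccr_i$. For small $c$, Assumption 2 gives $|z_{i+1}-m_f|\le r_{i+1}$. If the first failure occurs at stage $i$, the final error is at most $r_i+\sum_{l\ge i}r_l=3r_i$. Hence
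$$\mathbb E|z_I-m_f|\le r_I+3\sum_{i<I}4^{i-I}r_i\le4r_I.$$
By (8), the number of users is at most
$$C\varepsilon^{-2}\sum_{i<I}r_i^{-(2s+d)/(s+1)}(I-i+1)\le C\varepsilon^{-2}r_I^{-(2s+d)/(s+1)}.$$
This proves the interactive upper bound.

Without interaction, use one global round with failure probability $h^{s+1}$. On success, $\inf_{v\in V}\widehat G(v,v\cdot x)$ is within $\eta(h)$ of $H(x)$ on $\rho\mathbb B$. A point that maximizes it to within $\eta(h)$ is at distance at most $3\eta(h)/\kappa$ from $m_f$. Take $h\asymp(\log N/N)^{1/(2s+d+1)}$.

**Base densities for the lower bounds.** For $|z|\le c\le1/4$ and $u\in\mathbb S$, let $\varrho_z(u)$ be the distance from $z$ to $\mathbb S$ in direction $u$. Fix a smooth $\zeta$ supported in $(1/4,1/2)$ with $d\int\zeta(r)r^{d-1}dr=1$, and define
$$f_z(z+ru)=1+\zeta(r)\{1-\varrho_z(u)^d\}.$$
Polar integration shows that $f_z$ is a density under which $(X-z)/|X-z|$ is uniform. Every halfspace whose boundary contains $z$ therefore has probability $1/2$. Also $\|f_z-1\|_s\le C|z|\le1/4$.

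**Alternatives.** Let $e_0,\dots,e_d\in\mathbb S$ be the vertices of a regular simplex, and put $\mathcal C_i=\{v\in\mathbb S:|v-e_i|\le1/(2d)\}$. For any choice of $v_i\in\mathcal C_i$,
$$\max_iv_i\cdot y\ge\frac{|y|}{2d}\quad(y\in\mathbb R^d),\qquad v_l\cdot e_i\le-\frac1{2d}\quad(l\ne i).\tag{9}$$
Take $u_i\in\mathbb S$ with $|u_i-e_i|\le1/(4d)$. With $\delta=c_0h^{s+1}$ and a small constant $a\in(0,1/2]$, put
$$f=f_z+\delta\Big\{(1+a)\,p_{h,u_0,u_0\cdot z}+\sum_{i=1}^dp_{h,u_i,u_i\cdot z}\Big\}.$$
For small $c_0$, we have $\|f-1\|_s\le1/2$. Under both $f$ and $f_z$, the rate of decrease of $G(v,\cdot)$ on $[-3/4,3/4]$ then lies between positive constants depending only on $d$, for all $v\in\mathbb S$.

Write $\Delta(v)=G(v,v\cdot z)-1/2$ under $f$. The $i$th plate contributes $o(\delta)$ unless $v$ is within $1/(4d)$ of $\pm u_i$, which happens for at most one $i$. Lemma 4 gives the following, uniformly as $h\to0$.

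- $\Delta(u_0)=-(1+a)\delta+o(\delta)$, and $\Delta(u_i)=-\delta+o(\delta)$ for $i\ge1$.
- $\Delta\ge-(1+a)\delta-o(\delta)$ on $\mathbb S$, and $\Delta\ge-\delta-o(\delta)$ on $\mathcal C_1$.
- $\Delta\ge-\delta/2$ outside $\bigcup_i\mathcal C_i$.

In particular, $H(z)=1/2-(1+a)\delta+o(\delta)$, so Assumption 1 holds.

**The alternative has a sharp maximum.** Let $m$ maximize $H$. By (9) with $v_i=u_i$,
$$H(z)\le H(m)\le\tfrac12-\delta+o(\delta)-c|m-z|.$$
Thus $|m-z|\le Ca\delta$ and $H(m)\le1/2-3\delta/4$. Fix $a$ so small that $G(v,v\cdot m)\ge1/2-5\delta/8$ for every $v$ outside the caps. Near $m$, we then have
$$H=\min_iH_i,\qquad H_i(x)=\min_{v\in\mathcal C_i}G(v,v\cdot x).$$

Suppose $H_i(m)>H(m)$ for some $i$. By (9), a short move from $m$ in direction $e_i$ strictly increases every $H_l$ with $l\ne i$, while $H_i$ stays above $H(m)$. This contradicts maximality. Hence each cap contains a direction $v_i$ with $G(v_i,v_i\cdot m)=H(m)$.

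For $x\in\mathbb B$, the first inequality in (9) now gives, for some $i$,
$$H(x)\le G\Big(v_i,\ v_i\cdot m+\frac{|x-m|}{2d}\Big)\le H(m)-\kappa_d|x-m|.$$
So $f$ satisfies Assumption 2. The same last step applies to $f_z$, with median $z$.

**The median has moved.** Since $H$ and $H_1$ are Lipschitz,
$$\tfrac12-\delta-o(\delta)-C|m-z|\le H_1(m)=H(m)\le\tfrac12-(1+a)\delta+o(\delta)+C|m-z|.$$
Therefore $|m-z|\ge c\delta$.

**Some alternative is hard to detect.** Draw each $u_i$ uniformly from its permitted cap, so that it has bounded density on $\mathbb S$. As $\mathcal I_{f_z}$ is a nonnegative quadratic form, Lemma 3 gives
$$\mathbb E\,\mathrm{KL}(P_{f_z}\|P_f)\le C\delta^2\int\mathcal I_{f_z}(p_{h,u,u\cdot z})\,du.\tag{10}$$
For an arbitrary protocol, take $z=0$. By (3), the right side is at most $CNh^{2s+d}$.

For a noninteractive protocol, replace $\mathcal I_{f_z}$ by $3\mathcal I_1$ and average over $z$ uniform in $c\mathbb B$. For each $u$, the offset $u\cdot z$ has bounded density on $[-1/4,1/4]$. Write the integral over offsets as an integral over $t_0\in[0,h)$ of sums over $t_0+h\mathbb Z$. By (3), the average of (10) is at most $CNh^{2s+d+1}$.

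Choose $h$ to be a small multiple of $N^{-1/(2s+d)}$ or $N^{-1/(2s+d+1)}$, respectively. Some admissible pair then has divergence at most $1/8$ and medians at distance at least $c\delta$. By Pinsker's inequality, the two transcript laws have total-variation distance at most $1/4$. Le Cam's two-point inequality gives maximal risk at least a constant multiple of $h^{s+1}$, which proves both lower bounds. □
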